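# The Price of Interpretability in Explained Deviance for Unsupervised Binary Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clustering method CUBT of Fraiman, Ghattas and Svarc splits one variable at a time so as to reduce the deviance, and then merges leaves. We compare the deviance that such partitions can explain with that explained by $k$-means, in the worst case over distributions on $\mathbb R^p$ with finite second moments. For a single split against $2$-means, the loss is a factor of exact order $p^{3/4}$. For fixed $k$ and optimal merging, and up to powers of $\log p$, it is $(p/d)^{3/4}$ for trees of depth $d\le p$ and $(1+p/\log L)^{1/2}$ for trees with $L\ge 4p+2$ leaves. For trees with $k$ leaves and $\sqrt p\le k\le p$, it is $\sqrt{pk}$ up to such powers. The lower bounds come from explicit mixtures and hold however the tree is grown.

*Running Title:* Explained deviance of clustering trees.

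## 1 Introduction

Every partition of a population divides its variance into a part within the groups and a part between them. The second part is the variance that the clustering explains. It is routinely reported as a measure of quality, and $k$-means maximises it. The resulting groups can be hard to describe, because their boundaries involve all the variables at once.

Fraiman, Ghattas and Svarc [7] proposed CUBT as an interpretable alternative. Its forward step repeatedly chooses the rule $x(j)\le a$ that explains the most variance, which they measure by the *deviance*. Its backward step prunes the tree and joins leaves. They argue that the procedure is more flexible than $k$-means, and report competitive results in simulations. This raises the question of how much is lost in the quantity that the procedure itself optimises, and how much better splitting or joining could recover.

Chavent et al. [2] studied this loss empirically for a related method. The theoretical work that we know concerns the *unexplained* variance. Dasgupta et al. [3] showed that one split leaves at most four times as much as $2$-means. With $k$ leaves the factor is $\Omega(k)$ [6, 9] and $O(k\log\log k)$ [10], and Charikar and Hu [1] give dimension-dependent bounds. Frost et al. [8] and Makarychev and Shan [13] allow several leaves per cluster, Deng et al. [4] restrict the depth, and Laber and Murtinho [11] also treat other objectives.

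These results do not control the explained variance of noisy data. The factor four, for example, gives no information on it unless $2$-means explains more than three quarters of the total. The only general guarantee that we know is the elementary factor $p$, obtained by keeping the best coordinate.

We determine the loss in four settings.

- a) **One split.** *Against $2$-means, the worst-case factor has exact order $p^{3/4}$.* The order is the same for any fixed numbers of clusters and leaves.
- b) **Depth.** *For fixed $k$ and depth $d\le p$, it is $(p/d)^{3/4}$,* up to logarithmic factors.
- c) **Joining.** *For fixed $k$ and $L\ge4p+2$ leaves, it is $(1+p/\log L)^{1/2}$,* up to logarithmic factors. A bounded loss requires exponentially many leaves.
- d) **Many clusters.** *With $k$ leaves and $\sqrt p\le k\le p$, it is $\sqrt{pk}$,* up to logarithmic factors.

Several tools are borrowed. Sampling coordinates is Maurey's method [16]. Our slowly varying cut-offs follow the proof of Caccioppoli's inequality, with error terms resembling the commutators of Rochberg and Weiss [17]. Building mixtures by duality with polynomial approximation is familiar from [12]. Markov's polynomial inequality was applied to Boolean functions in [14], and the factor $\sqrt{\log L}$ has a counterpart in [15].

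Section 2 sets up the comparison, Section 3 states the results, and Section 4 describes the extremal examples. Section 5 discusses what remains open. The Appendix contains the proofs.

## 2 Explained deviance

Let $\mathbf X=(X(1),\dots,X(p))$, $p\ge2$, satisfy $\mathbb E\mathbf X=0$ and $0<\mathbb E\|\mathbf X\|^2<\infty$. We use $\log$ for base $2$ and put $\ell=\lceil\log p\rceil$. The notation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$.

The deviance of a set $t$ is $R(t)=P(\mathbf X\in t)\,\mathrm{trace}\,\mathrm{Cov}(\mathbf X\mid \mathbf X\in t)$. For an event $A$, put
$$\Gamma(A)=\|\mathbb E[\mathbf X1_A]\|^2/P(A),$$
with $\Gamma(A)=0$ if $A$ is null. We identify a set $t$ with the event $\{\mathbf X\in t\}$. The deviance explained by a partition $A_1,\dots,A_k$ of $\mathbb R^p$ is
$$R(\mathbb R^p)-\sum_iR(A_i)=\sum_i\Gamma(A_i).$$

### 2.1 Splitting, pruning and joining

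A tree splits its nodes by rules $x(j)\le a$. We also allow $x(j)<a$, which changes none of the suprema below, by passage to the limit. Let $\mathbb D_d$ be the class of trees of depth at most $d$, and $\mathbb L_L$ the class with at most $L$ leaves.

For a class $\mathbb T$, a *$\mathbb T$-set* is a union of leaves of a tree in $\mathbb T$. Let $J_k(\mathbb T)$ be the supremum of the explained deviance when the leaves of a tree in $\mathbb T$ are joined into at most $k$ clusters. This bounds the result of every rule for growing, pruning and joining within the class.

Joining cannot increase the explained deviance, so $T_k=J_k(\mathbb L_k)$ is the best value for $k$ leaves without joining. In particular, $T_2=J_2(\mathbb D_1)$ is the gain of the first split of the population version of CUBT.

### 2.2 The comparison with $k$-means

Let $K_k$ be the supremum of the explained deviance over all Borel partitions into at most $k$ sets. This is the optimal $k$-means value. We study
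$$\rho_p(k,\mathbb T)=\sup_{\mathbf X}\frac{K_k}{J_k(\mathbb T)}\ \ge 1.$$

**Lemma 2.1.** *Let $k\ge2$.*

*(i) If events $A_1,\dots,A_k$ partition the probability space, then $\sum_i\Gamma(A_i)\le K_k$, even if they are not determined by $\mathbf X$.*

*(ii) We have $K_k\le k\sup_A\Gamma(A)$ and $\sup_B\Gamma(B)\le J_k(\mathbb T)\le k\sup_B\Gamma(B)$, where $A$ ranges over Borel sets and $B$ over $\mathbb T$-sets.*

## 3 The price of binary trees

The exponent $3/4$ comes from an inequality for a single real random variable. Write $c_t(z)=\max(-t,\min(z,t))$.

**Lemma 3.1.** *Let $\mathbb EZ^2<\infty$, $Y=\mathbb E[Z\mid\mathbf X]$ and $0<\varepsilon\le\sigma$. Suppose that, for all $t>0$,*
$$P(|Z|>t)\le\sigma^2/t^2,\qquad \big|\mathbb E\,[Y(c_{2t}(Z)-c_t(Z))]\big|\le\varepsilon\sigma.$$
*Then $(\mathbb E|Y|1_A)^2\lesssim\varepsilon^{1/2}\sigma^{3/2}P(A)$ for every event $A$.*

**Remark 3.1 (Interpretation).** For one split, $Z$ is a random signed coordinate, $\sigma\approx1$, and the worst case is $\varepsilon=p^{-1/2}$. We localise the identity $\mathbb EY^2=\mathbb E[YZ]$ to $S$ dyadic scales. The scales contribute $S\varepsilon$ and the localisation costs $1/S$. These balance at $S=p^{1/4}$.

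**Theorem 3.1.** *Let $k\ge2$, $1\le d\le p$ and $\lambda=\min(d,\ell)$. Then*
$$\frac1{k\lambda^{3}}\Big(\frac pd\Big)^{3/4}\lesssim\rho_p(k,\mathbb D_d)\lesssim k\lambda^{3/4}\Big(\frac pd\Big)^{3/4}.$$
*In particular, $\sup_{\mathbf X} K_2/T_2$ has exact order $p^{3/4}$.*

Since $\mathbb D_1\subset\mathbb L_L\subset\mathbb D_{L-1}$, the order of $\rho_p(k,\mathbb L_L)$ is also $p^{3/4}$ for all fixed $k,L\ge2$. Linearly many leaves lower the exponent to $1/2$, after which progress is very slow.

**Theorem 3.2.** *Let $k\ge2$ and $L\ge4p+2$. Then*
$$\frac1k\Big(1+\frac p{\log L}\Big)^{1/2}\lesssim\rho_p(k,\mathbb L_L)\lesssim k\,\ell^{3/2}\Big(1+\frac p{\log L}\Big)^{1/2}.$$
*The lower bound holds for every $L\ge2$.*

The last result lets the number of clusters grow, with one leaf per cluster as in [3].

**Theorem 3.3.** *For $2\le k\le p$,*
$$\frac{\sqrt{pk}}{\log^3k}\lesssim\rho_p(k,\mathbb L_k)\lesssim\sqrt{pk}+p^{3/4}\ell .$$

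**Remark 3.2 (Finite samples).** Attaining $p^{3/4}$ requires very many scales. If $\mathbf X$ is uniform on $n$ points, then $K_2\le\sqrt p\,(2+\ln n)\,T_2$.

Indeed, normalise $T_2=1$. By (1) and (2) in the Appendix, $|X(j)|\le\sqrt n$, and $|\mathbb E\langle u,\mathbf X\rangle1_{\{\pm X(j)>a\}}|\le\min(1,1/a)$ for unit $u$. Integrating in $a$ and summing with weights $u_j$ gives $\mathbb E\langle u,\mathbf X\rangle^2\le\sqrt p\,(2+\ln n)$. Finally, $K_2$ is at most the largest of these variances.

## 4 Three examples

Each example is a finite mixture whose components have independent coordinates.

### 4.1 A cluster hidden from shallow trees

Fix $1\le d\le p$ and put
$$W=2\lambda^2,\qquad\kappa=\tfrac14\sqrt{d/p},\qquad\gamma=\sqrt\kappa/W,\qquad S=\lceil1/\kappa\rceil,\qquad q=(1-\kappa/d)^d.$$
Then $\kappa,\gamma\le1/4$ and $q\ge1-\kappa\ge3/4$.

Markov's inequality [5, Chapter 4] gives $|f'(0)|\le W\max_{[0,1]}|f|$ for polynomials of degree at most $\lambda$. By finite-dimensional duality, there are finitely many $x_i\in[0,1]$ and $w_i\neq0$ with
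$$\sum_i|w_i|\le W,\qquad\sum_iw_if(x_i)=f'(0)\quad\text{whenever }\deg f\le\lambda.$$

For a law $\eta$ on $\mathbb R$ and $x\in[0,1]$, let $\nu[x,\eta]=(1-x/d)\delta_0+(x/d)\eta$. Define
$$a_s=(-2)^s,\qquad\eta_s=\tfrac23\delta_{a_s}+\tfrac13\delta_{a_{s+1}},\qquad f_s=\gamma(1-s/S),\qquad M_{si}=-\frac{3Wf_sa_s}{2q}\operatorname{sgn}w_i .$$
The law $\eta_s$ has mean zero, and $|M_{si}|\le2^{s+1}\sqrt\kappa$.

**E1.** Take the product laws $\nu^{\otimes p}$ with the following weights.

| Component | Law $\nu$ of each coordinate | Weight |
|---|---|---|
| target | $\nu[\gamma,\delta_1]$ | $1/\gamma$ |
| neutral | $\nu[\frac12,\frac12(\delta_1+\delta_{-1})]$ | $1$ |
| $(s,i)$, $0\le s<S$ | $(1-\frac\kappa d)\,\nu[x_i,\eta_s]+\frac\kappa d\,\delta_{M_{si}/\kappa}$ | $4^{-s}\lvert w_i\rvert/W$ |

Add the image of each component under $x\mapsto-x$, with the same weight, and normalise the total mass.

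Informally, the target is a good cluster, because a small shift in every coordinate adds up. A tree could try to find it by looking for the value $1$. The components with $s=0$ produce that value too, and their means cancel the evidence. This leaves a trace at $-2$, which the next level cancels, and so on while $f_s$ fades. The weights $w_i$ preserve the cancellation when $d$ coordinates are inspected together.

### 4.2 Two mixtures on the cube

In both examples $X(j)\in\{-1,1\}$, and the coordinates are independent given a uniform label $\theta$.

**E2.** Let $\theta\in\{-1,1\}$ and $\mathbb E[X(j)\mid\theta]=\delta\theta$, where $\delta^2=1/(4\sqrt{p\log L})$.

**E3.** Let $\theta\in\{-1,1\}^m$, where $k/2<2^m\le k\le p$. Let $\chi_1,\dots,\chi_p$ run through the nontrivial characters of this group, each appearing at most $\lceil p/(2^m-1)\rceil\lesssim p/k$ times. Put $\mathbb E[X(j)\mid\theta]=\delta\chi_j(\theta)$, where $\delta^2=\sqrt{k/p}/(4\log^2k)$.

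**Remark 4.1 (Densities).** The lower bounds also hold for bounded densities with compact support, and hence under the density assumption of [7, Theorem 3.1]. Add $h\mathbf U$ to $\mathbf X$, with $\mathbf U$ independent and uniform on $[-1,1]^p$. Given $\mathbf U$, a tree for the new vector is a tree of the same shape for $\mathbf X$. So $J_k(\mathbb T)^{1/2}$ increases by at most $h\sqrt p$. Our lower bounds on $K_k$ use only the component weights and means, which are unchanged. Now take $h$ small.

## 5 Concluding Remarks

Up to an absolute constant, the first split of CUBT always explains a fraction $p^{-3/4}$ of what $2$-means explains. No rule with a bounded number of leaves has a guarantee of better order. The joining step allows an improvement, but for fixed $k$ it cannot guarantee a constant fraction without $2^{\Omega(p)}$ leaves.

For deeper trees, our upper bounds assert that good trees exist. They do not assert that the greedy forward step finds them. The logarithmic factors remain open, as do the exact orders for unbounded $L<4p+2$ and, with $k$ leaves, for unbounded $k<\sqrt p$.

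## 6 Appendix

### 6.1 Proof of Lemma 2.1

Put $m_i=\mathbb E[\mathbf X\mid A_i]$. The Voronoi partition of these points has total deviance at most
$$\mathbb E\min_i\|\mathbf X-m_i\|^2\le\mathbb E\|\mathbf X\|^2-\sum_i\Gamma(A_i).$$
This proves (i). Part (ii) holds because $\Gamma\ge0$ and the complement of a union of leaves is a union of leaves of the same tree. ∎

### 6.2 Proof of Lemma 3.1

By scaling, assume $\sigma=1$. Put $N=\mathbb E[|Z|^{3/2}\mid\mathbf X]^{2/3}\ge|Y|$. For any event $F$,
$$\mathbb E|Z|^{3/2}1_F\le\int_0^\infty\min(P(F),x^{-4/3})\,dx=4P(F)^{1/4}.$$
Taking $F=\{N>a\}$ gives $P(N>a)\le7/a^2$.

For $l,i\in\mathbb Z$, define
$$F_l=\{2^{l-1}<N\le2^l\},\qquad e_l=\mathbb EY^21_{F_l},\qquad G_i=\mathbb E[Yc_{2^i}(Z)].$$
On $F_l$ we have
$$\big|\mathbb E[c_{2^i}(Z)\mid\mathbf X]-Y1_{\{l\le i\}}\big|\le2^l\,2^{-|l-i|/2}.$$
For $l\le i$ this follows from $|z-c_t(z)|\le|z|^{3/2}t^{-1/2}$, and for $l>i$ from $|c_t|\le t$. Also $\mathbb E|Y|1_{F_l}\le6\cdot2^{-l}\sqrt{e_l}$. Hence
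$$\Big|G_i-\sum_{l\le i}e_l\Big|\le g_i:=6\sum_l2^{-|l-i|/2}\sqrt{e_l}.$$

Let $\alpha=P(A)>0$, and choose $l_0$ with $2^{l_0-1}<\alpha^{-1/2}\le2^{l_0}$. Since $|G_{i+1}-G_i|\le\varepsilon$, for every $n\ge0$ we have
$$\sum_{|l-l_0|\le n}e_l\le(2n+1)\varepsilon+g_{l_0+n}+g_{l_0-n-1}.$$
Put $S=\lceil4\varepsilon^{-1/2}\rceil$, $\omega_l=2^{-|l-l_0|/S}$ and $H=\sum_l\omega_le_l<\infty$. Multiply the last inequality by $(1-2^{-1/S})2^{-n/S}$ and sum over $n$. This gives
$$H\lesssim S\varepsilon+S^{-1}\sum_i\omega_ig_i.$$

Now $g_i^2\lesssim\sum_l2^{-|l-i|/2}e_l$ and $\omega_i\le2^{|l-i|/4}\omega_l$, so $\sum_i\omega_ig_i^2\lesssim H$. As $\sum_i\omega_i\lesssim S$, Cauchy–Schwarz gives $H\lesssim S\varepsilon+\sqrt{H/S}$. Therefore
$$H\lesssim S\varepsilon+1/S\lesssim\sqrt\varepsilon.$$
Finally, $\omega_l\ge1/2$ when $|l-l_0|\le S$, so
$$\mathbb E|Y|1_A\le\sqrt{2\alpha H}+\alpha2^{l_0-S}+\mathbb E N1_{\{N>2^{l_0+S}\}}\lesssim\sqrt\alpha\,(\varepsilon^{1/4}+2^{-S})\lesssim\sqrt\alpha\,\varepsilon^{1/4}.\qquad∎$$

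### 6.3 Proof of the upper bounds in Theorems 3.1 and 3.2

Let $\mathbb T$ be the class concerned, and scale $\mathbf X$ so that $J_k(\mathbb T)=1$. For every $\mathbb T$-set $B$ and vector $v$,
$$|\mathbb E\langle v,\mathbf X\rangle1_B|\le(\mathbb E\|v\|^2)^{1/2}P(B)^{1/2}.\tag{1}$$
By Cauchy–Schwarz, this also holds when $v$ and the set $B$ are random and independent of $\mathbf X$. Applying it to single splits, and then integrating the tails, gives
$$P(\pm X(j)>a)\le a^{-2},\qquad\mathbb E|X(j)|1_F\le3P(F)^{1/2}\quad\text{for all }a>0\text{ and all events }F.\tag{2}$$

Fix a Borel set $A$ with $\Gamma(A)>0$ and put $\alpha=P(A)$. By Lemma 2.1 it suffices to bound $\Gamma(A)$. Let $u$ be the unit vector along $\mathbb E\mathbf X1_A$, let $b=\|u\|_1\in[1,\sqrt p]$, and let $Y=\langle u,\mathbf X\rangle/b$. Then
$$\Gamma(A)=b^2(\mathbb EY1_A)^2/\alpha,\qquad\mathbb E|Y|1_F\le3P(F)^{1/2}.$$

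**Sampling.** Let $1\le n\le p$. Draw indices $j_1,\dots,j_n$, independently of each other and of $\mathbf X$, with probabilities $|u_j|/b$. Put
$$Z_r=\operatorname{sgn}(u_{j_r})X(j_r),\qquad Z=\frac1n\sum_rZ_r=\langle v,\mathbf X\rangle.$$
Then $\mathbb E[Z\mid\mathbf X]=Y$ and $\mathbb E\|v\|^2\le\sigma^2:=1/n+1/b^2$. Note that $\sigma/b\ge1/p$.

Let $Q=p^2$ and $a>0$. If $n=1$, put $B_a=\{Z>a\}$, which is given by one split. Otherwise, round each $Z_r$ down to a multiple of $a/Q$, and let $B_a$ be the event that $\max_r|Z_r|\le aQ$ and the rounded average exceeds $a$. In both cases
$$\{Z>a+a/Q\}\setminus\{\max_r|Z_r|>aQ\}\subset B_a\subset\{Z>a\}.\tag{3}$$
Given the indices, $B_a$ is decided by locating each $Z_r$ among $2Q^2+3\le2^{6\ell}$ intervals, so depth $6n\ell$ suffices. Define $B_a'$ likewise for $-Z$.

Let $\Omega\subset\mathbb R^p$, and suppose that all the sets $B_a,B_a'$ and their intersections with $\Omega$ are $\mathbb T$-sets. We claim that, for $t>0$,
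$$P(|Z|>t)\lesssim\sigma^2/t^2,\qquad\big|\mathbb E\,[Y1_\Omega(c_{2t}(Z)-c_t(Z))]\big|\lesssim\sigma/b.\tag{4}$$
By (1), $aP(B_a)\le\mathbb EZ1_{B_a}\le\sigma P(B_a)^{1/2}$, so $P(B_a)\le\sigma^2/a^2$. By (2) and (3),
$$P(Z>2a)\le\sigma^2/a^2+2n/(aQ)^2\lesssim\sigma^2/a^2.$$
The same holds for $-Z$, which proves the first claim.

For the second, write
$$c_{2t}(Z)-c_t(Z)=\int_t^{2t}\big(1_{\{Z>a\}}-1_{\{-Z>a\}}\big)\,da.$$
By (1), $|\mathbb EY1_{\Omega\cap B_a}|\le\sigma/(ab)$, whose integral is at most $\sigma/b$. By (3), replacing $\{Z>a\}$ with $B_a$ changes the expectation by at most
$$\frac{2t}Q\,\mathbb E|Y|1_{\{Z>t\}}+t\,\mathbb E|Y|1_{\{\max|Z_r|>tQ\}}\lesssim\frac{\sigma+\sqrt n}Q\lesssim\frac\sigma b.$$
The term for $-Z$ is identical, and (4) follows.

**Depth $d$.** Take $\Omega=\mathbb R^p$ and $n=\max(1,\lfloor d/(6\ell)\rfloor)\gtrsim d/\lambda$. Apply Lemma 3.1 with $\varepsilon=1/b$ and a constant multiple of $\sigma$. It gives
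$$\Gamma(A)\lesssim(b\sigma)^{3/2}\lesssim(p/n)^{3/4}\lesssim(\lambda p/d)^{3/4}.$$

**$L$ leaves.** Take $\Omega=\{t_0<\|x\|_\infty\le t_1\}$, where $t_0=2^{-\ell}\alpha^{-1/2}$ and $t_1=2^\ell\alpha^{-1/2}$. To decide $\Omega\cap B_a$, test $\|x\|_\infty\le t_1$, then $B_a$, and then $\|x\|_\infty>t_0$. Each norm test takes $2p$ splits. This uses $4p+2$ leaves if $n=1$, and at most $(4p+2)2^{6n\ell}\le2^{10n\ell}$ in general. We may therefore take
$$n=\max\{1,\min(p,\lfloor\log L/(10\ell)\rfloor)\},\qquad\text{so that}\quad p/n\lesssim\ell\,(1+p/\log L).$$

On $\Omega$ we have $Z=c_{t_1}(Z)$. This is $c_{t_*}(Z)$ plus $4\ell$ dyadic increments, where $t_*=2^{-2\ell}t_0$. Since $P(\Omega)\le2p/t_0^2$, (4) gives
$$\mathbb EY^21_\Omega=\mathbb EYZ1_\Omega\lesssim t_*\sqrt p/t_0+\ell\sigma/b\lesssim\ell\sigma/b.$$
Moreover, $\mathbb E|Y|1_{A\setminus\Omega}\le\alpha t_0+3\sqrt{2p}/t_1\lesssim\sqrt{\alpha/p}$. Hence
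$$\Gamma(A)\lesssim\ell b\sigma+1\lesssim\ell\sqrt{p/n}\lesssim \ell^{3/2}(1+p/\log L)^{1/2}.\qquad∎$$

### 6.4 Proof of the lower bound in Theorem 3.1

We work with the unnormalised mixture $\mu=\sum_\nu\pi_\nu\nu^{\otimes p}$ of E1, retaining the component as a latent label. Normalising multiplies all values of $\Gamma$ by the same constant. The mixture is symmetric and hence centred. Let $m=m_\nu$ be the mean of $\nu$. Then $dm_\nu$ equals $\gamma$, $0$ and $M_{si}$ in the three rows of the table.

Lemma 2.1(i), applied to the target and its complement, gives
$$K_k\ge\gamma^{-1}p(\gamma/d)^2=p\gamma/d^2.\tag{5}$$
We shall show that every $\mathbb D_d$-set $B$ with $\beta=\mu(B)>0$ satisfies
$$\Big\|\int_B\mathbf X\,d\mu\Big\|^2\lesssim\beta\,\frac{\log(2d)}d.\tag{6}$$
Since $\log(2d)\lesssim\lambda$, (5), (6) and Lemma 2.1(ii) then give
$$\frac{K_k}{J_k(\mathbb D_d)}\gtrsim\frac{p\gamma}{kd\lambda}=\frac{(p/d)^{3/4}}{4k\lambda^3}.$$
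To prove (6), write $\mathbf X=m\mathbf 1+\xi$, where $\mathbf 1=(1,\dots,1)$, and treat the two terms separately.

**The noise.** In each marginal of $\mu$, the target and neutral components put mass $O(1/d)$ on $\pm1$. Apart from zero, level $s$ puts mass $O(4^{-s}/d)$ on values of modulus at most $2^{s+1}$, and mass $O(\kappa4^{-s}/d)$ on values of modulus at most $2^{s+1}/\sqrt\kappa$. Summing over $s$ gives
$$\mu(|X(j)|>a)\lesssim1/(da^2)\qquad(a>0).\tag{7}$$

Split each $X(j)$ into three parts, according to whether its modulus is at most $a_-=1/(d\sqrt\beta)$, lies in $(a_-,a_+]$, or exceeds $a_+=1/\sqrt\beta$. Centring each part within its component gives $\xi=\xi_1+\xi_2+\xi_3$. Fix a unit vector $v$.

The coordinates of $\xi_2$ are orthogonal. By (7), their second moments are $\lesssim\log(2d)/d$. So $|\int_B\langle v,\xi_2\rangle d\mu|\lesssim\sqrt{\beta\log(2d)/d}$.

Let $I_j$ indicate that the path followed by $\mathbf X$ inspects coordinate $j$. Neither $I_j$ nor $(1-I_j)1_B$ depends on $X(j)$. Therefore
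$$\int_B\langle v,\xi_r\rangle\,d\mu=\int_B\sum_jv_jI_j\xi_r(j)\,d\mu,\qquad\sum_j|v_j|I_j\le\sqrt d.$$
For $r=1$ the integral has modulus at most $2a_-\sqrt d\,\beta=2\sqrt{\beta/d}$. For $r=3$, conditional independence of $I_j$ and $X(j)$ bounds it by
$$2\sqrt d\int|X(1)|1_{\{|X(1)|>a_+\}}\,d\mu\lesssim\sqrt{\beta/d}.$$
Thus $\xi$ satisfies the bound in (6).

**The mean.** Run the tree on $z\in\mathbb R^d$, giving the value $z_r$ to the $r$-th distinct coordinate inspected. The inputs that lead to leaves of $B$ form a set $B'$, and $\nu^{\otimes p}(B)=\nu^{\otimes d}(B')$ for every $\nu$. Define
$$\Lambda=\sum_\nu\pi_\nu\nu^{\otimes d},\qquad\Phi=\sum_\nu\pi_\nu\,(dm_\nu)\,\nu^{\otimes d}.$$
It suffices to prove that
$$|\Phi(F)|\lesssim\kappa\,\Lambda(F)^{1/2}\quad\text{for all Borel }F\subset\mathbb R^d.\tag{8}$$
Indeed, this gives $\|\int_Bm\mathbf 1\,d\mu\|^2=p\,\Phi(B')^2/d^2\lesssim p\kappa^2\beta/d^2\le\beta/d$.

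Under reflection, $\Phi$ is odd and $\Lambda$ is even. In particular $\Phi(\{0\})=0$. We may therefore restrict all measures to $\mathbb R^d\setminus\{0\}$, and prove (8) for the part $\Phi^+$ that comes from the unreflected components. We shall twice use the bound
$$\sum_{s\ge0}\min(x2^s,y2^{-s})\le4\sqrt{xy}.\tag{9}$$

For component $(s,i)$, write $\nu^{\otimes d}=q\,\nu[x_i,\eta_s]^{\otimes d}+\tau_{si}$, where $\tau_{si}$ is a positive measure of mass at most $\kappa$. Let $U_a$ be the uniform law on the $d$ vectors with one coordinate equal to $a$ and all others zero. Then $\Phi^+=\Phi_1+\Phi_2+\Phi_3$, where
$$\Phi_1=\sum_{s,i}\pi_{si}M_{si}\tau_{si},\qquad\Phi_2=\nu[\gamma,\delta_1]^{\otimes d}-\gamma U_1,\qquad\Phi_3=\gamma U_1+\sum_{s,i}\pi_{si}M_{si}\,q\,\nu[x_i,\eta_s]^{\otimes d}.$$

*The term $\Phi_1$.* Level $s$ contributes at most $2^{s+1}\sqrt\kappa\,\min(\Lambda(F),\kappa4^{-s})$ to $|\Phi_1(F)|$. Now apply (9).

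*The term $\Phi_2$.* This measure is supported on $\{0,1\}^d$. At a point with $r$ ones, its modulus is at most $\gamma^2/d$ if $r=1$, and at most $(\gamma/d)^r$ if $r\ge2$. The $d$-fold neutral law gives that point mass at least $(4d)^{-r}/2$. Since $\gamma\le1/4$, we have $|\Phi_2|\le32\gamma^2$ times that law. Hence
$$|\Phi_2(F)|\le32\gamma^2\min(1,\Lambda(F))\lesssim\kappa\Lambda(F)^{1/2}.$$

*The term $\Phi_3$.* This measure is supported on the sets $\Omega_s=\{\|z\|_\infty=2^s\}$, $0\le s\le S$. Only levels $s-1$ and $s$ charge $\Omega_s$, together with $\gamma U_1$ when $s=0$. The neutral component gives $U_1\le8\Lambda$. Thus
$$|\Phi_3|(F\cap\Omega_s)\lesssim2^s\sqrt\kappa\,\Lambda(F).\tag{10}$$

Away from the origin, expanding the product in powers of $x$ gives
$$\nu[x,\eta_s]^{\otimes d}=x\big(\tfrac23U_{a_s}+\tfrac13U_{a_{s+1}}\big)+\sum_{r=2}^dx^rC_{sr}.$$
Here $C_{sr}$ is supported on $\Omega_s\cup\Omega_{s+1}$ and has total variation at most $\binom dr(2/d)^r\le2^r/r!$. Summing against $w_i$ keeps the linear term and removes the terms of degrees $2,\dots,\lambda$. The remainder $E_s$ is zero if $\lambda=d$. Otherwise its total variation is at most
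$$W\sum_{r>\ell}2^r/r!\le We^42^{-\ell}\lesssim W\kappa.$$

By construction, $\pi_{si}M_{si}q=-3f_sw_i/(2a_s)$. Since $a_{s+1}=-2a_s$, the linear terms telescope:
$$\Phi_3=\gamma U_1-\sum_{s<S}f_s\Big(\frac{U_{a_s}}{a_s}-\frac{U_{a_{s+1}}}{a_{s+1}}\Big)-\sum_{s<S}\frac{3f_s}{2a_s}E_s=\frac\gamma S\sum_{s=1}^S\frac{U_{a_s}}{a_s}-\sum_{s<S}\frac{3f_s}{2a_s}E_s.$$
Consequently
$$|\Phi_3|(\Omega_s)\lesssim2^{-s}(\gamma/S+\gamma W\kappa)\lesssim2^{-s}\kappa^{3/2}.$$
Together with (10) and (9), this gives $|\Phi_3(F)|\lesssim\kappa\Lambda(F)^{1/2}$, which completes the proof of (8). ∎

### 6.5 Proof of the lower bounds in Theorems 3.2 and 3.3

On $\{-1,1\}^p$ we may delete redundant splits, so that each split reveals a new coordinate. In both examples $\delta\le1/2$, so a leaf at depth $h$ has probability at most $(3/4)^h$.

**Theorem 3.2.** In E2, Lemma 2.1(i) gives $K_k\ge p\delta^2$. The entropy of the leaf is at most $\log L$, so $\mathbb Eh\lesssim\log L$.

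The posterior mean of $\theta$ is a martingale along the path. When its value is $y$, revealing a coordinate produces an increment of variance $\delta^2(1-y^2)^2/(1-\delta^2y^2)\le\delta^2$. Hence
$$\mathbb E\big(\mathbb E[\theta\mid\text{leaf}]\big)^2\lesssim\delta^2\log L.$$
The covariance matrix of $\mathbf X-\delta\theta\mathbf 1$ is at most the identity. By Cauchy–Schwarz, every $\mathbb L_L$-set $B$ therefore satisfies
$$\Gamma(B)\lesssim1+p\delta^4\log L\lesssim1.$$
So $\rho_p(k,\mathbb L_L)\gtrsim k^{-1}\sqrt{p/\log L}$. Together with $\rho_p\ge1$, this proves the bound.

**Theorem 3.3.** In E3 we again have $K_k\ge p\delta^2$. At a leaf of depth $h$, let $f$ be the posterior density of $\theta$ relative to the uniform law. Then $e^{-3\delta h}\le f\le e^{3\delta h}$ and $f\le k$. The average of $(f-1)^2$ is thus at most $\min\{k,(e^{3\delta h}-1)^2\}$.

An unrevealed coordinate has conditional mean $\delta\,\mathbb E[\chi_j(\theta)\mid\text{leaf}]$. By Parseval's identity,
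$$\|\mathbb E[\mathbf X\mid\text{leaf}]\|^2\lesssim h+\frac{p\delta^2}k\min\{k,(e^{3\delta h}-1)^2\}.$$
If $h\le10\log k$, then $\delta h\le5$, and this is $\lesssim h+p\delta^4h^2/k\lesssim\log k$.

For larger $h$, the minimum is $\lesssim k\delta^2h^2$, so the bound is $\lesssim kh^2$. These leaves together contribute
$$\lesssim k^2\sup_{h>10\log k}h^2(3/4)^h\lesssim1.$$
Thus $T_k\lesssim\log k$, whereas $K_k\gtrsim\sqrt{pk}/\log^2k$. ∎

### 6.6 Proof of the upper bound in Theorem 3.3

Theorem 3.1 covers $k=2$. Let $k\ge3$ and normalise $T_k=1$, so that (2) holds.

**Estimates in one coordinate.** Any $\lfloor(k-1)/2\rfloor$ disjoint intervals in one coordinate occur among the leaves of a tree in $\mathbb L_k$. So any $r$ disjoint intervals $I$ satisfy
$$\sum_I\Gamma(X(j)\in I)\lesssim1+r/k.\tag{11}$$
Call $D_s=\{z:2^{s-1}<|z|\le2^s\}$ a *band*. Applying (11) to the two halves of each of $r$ distinct bands gives
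$$\sum_s4^sP(X(j)\in D_s)\lesssim1+r/k.\tag{12}$$

Now take at most $k$ bands. Suppose that $F:\mathbb R\to\mathbb R^p$ is bounded by $b2^s$ and is $b$-Lipschitz on each half of each of them. Then
$$\sum_s\big|\mathbb E\langle\mathbf X,F(X(j))\rangle1_{\{X(j)\in D_s\}}\big|\lesssim b.\tag{13}$$
To see this, write $F$ on a half-band as its value at an endpoint plus the integral of $F'$. That half-band contributes
$$\lesssim b2^sP(X(j)\in D_s)^{1/2}\sup_I\Gamma(X(j)\in I)^{1/2},$$
where $I$ ranges over its subintervals. Sum using Cauchy–Schwarz, (11) and (12).

**Localisation.** Fix a partition $A_1,\dots,A_k$ with probabilities $\alpha_i$, discarding null sets. Put $S=2\ell\lceil p^{1/4}\rceil$ and $N=\|\mathbf X\|_\infty$. By (2), $\mathbb EN1_{\{N>a\}}\le4p/a$.

Assign $i$ to group $g\in\mathbb Z$ if $gS\le\log\alpha_i^{-1/2}<(g+1)S$. All sums over $g$ below run over the nonempty groups. Let $\Pi_g$ be the orthogonal projection onto the span of the vectors $\mathbb E\mathbf X1_{A_i}$ in group $g$. The ranks of these projections sum to at most $k$.

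Let $\psi_g(z)$ be the trapezoidal function of $\log|z|$ that equals $1$ on $[(g-1)S,(g+2)S]$ and vanishes outside $[(g-2)S,(g+3)S]$, with $\psi_g(0)=0$. Put
$$H=\sum_g\mathbb E\,\psi_g(N)^2\|\Pi_g\mathbf X\|^2<\infty.$$
For $i$ in group $g$, the inequality $\psi_g(N)<1$ forces $N\sqrt{\alpha_i}\notin[2^{-S},2^S]$. Hence
$$\|\mathbb E\mathbf X1_{A_i}\|\le\mathbb E\,\psi_g(N)\|\Pi_g\mathbf X\|1_{A_i}+5p^{3/2}2^{-S}\sqrt{\alpha_i}.$$
Since $2^S\ge p^2$, this gives $\sum_i\Gamma(A_i)\lesssim H+k$. It remains to bound $H$.

**The main term.** Let $V_g$ be the vector with coordinates $\psi_g(X(j))^2X(j)$, and let $\mathbf e_j$ be the coordinate vectors. Then
$$\sum_g\mathbb E\langle\Pi_g\mathbf X,V_g\rangle=\sum_j\mathbb E\langle\mathbf X,F_j(X(j))\rangle,\qquad F_j(z)=\sum_g\psi_g(z)^2z\,\Pi_g\mathbf e_j.$$
Let $b_{js}$ be the sum of $\|\Pi_g\mathbf e_j\|$ over the at most five groups for which $\psi_g$ is not identically zero on $D_s$. On that band, $F_j$ satisfies the hypotheses of (13) with $b\lesssim b_{js}$. Each group involves $5S$ bands.

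Sort the bands by decreasing $b_{js}$ and apply (13) to successive batches of $k$. The $j$-th term is then
$$\lesssim\max_sb_{js}+\frac1k\sum_sb_{js}\lesssim\max_g\|\Pi_g\mathbf e_j\|+\frac Sk\sum_g\|\Pi_g\mathbf e_j\|.$$
Since $\sum_j\|\Pi_g\mathbf e_j\|^2=\operatorname{rank}\Pi_g$, summing over $j$ by Cauchy–Schwarz gives
$$\Big|\sum_g\mathbb E\langle\Pi_g\mathbf X,V_g\rangle\Big|\lesssim\sqrt{pk}+S\sqrt p.\tag{14}$$

**The error.** Write
$$V_g-\psi_g(N)^2\mathbf X=2\psi_g(N)E_{g1}+E_{g2},\qquad E_{gr}(j)=\big(\psi_g(X(j))-\psi_g(N)\big)^rX(j).$$
The bracket has modulus at most $S^{-1}\log(N/|X(j)|)$. This is at most $\ell/S$ when $|X(j)|\ge N/p$. For the other coordinates, use $x\log^r(1/x)\lesssim\sqrt x$ with $x=|X(j)|/N<1/p$. We obtain
$$\|E_{gr}\|\lesssim(\ell/S)^r\|\mathbf X\|,\qquad r=1,2.\tag{15}$$

Let $\Omega_g=\{(g-2)S<\log N\le(g+4)S\}$. Below this range the error vanishes. Above it, $\psi_g(N)=0$ and $\|E_{g2}\|\le\sqrt p\,2^{(g+3)S}$. That region contributes at most $4p^22^{-S}\le4$ to $\mathbb E\|\mathbf X\|\|E_{g2}\|$.

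On $\Omega_g$, the coordinates with $|X(j)|\ge N/p$ carry at least half of $\|\mathbf X\|^2$. They lie in the $7S$ bands with $(g-3)S<s\le(g+4)S$. Each band occurs for at most seven groups, and at most $7kS$ bands occur in all. By (12),
$$\sum_g\mathbb E\|\mathbf X\|^21_{\Omega_g}\lesssim pS.$$

Combining this with (14), (15) and Cauchy–Schwarz yields
$$H\lesssim\sqrt{pk}+S\sqrt p+\sqrt{Hp\ell^2/S}+p\ell^2/S+k.$$
Since $k\le p$ and $S$ has order $p^{1/4}\ell$, we conclude that $H+k\lesssim\sqrt{pk}+p^{3/4}\ell$. ∎
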